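# Trading Accuracy for Fairness with Noisy Protected Attributes: Two Classifiers Are Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of learning under statistical parity when the protected attribute passes through a known noise matrix, both in training and at decision time. For a fixed number of groups, our bounds are tight up to constants simultaneously in the excess risk, the fairness slack, the VC-dimension and the noise matrix. The optimal learner solves the denoised program of Celis, Huang, Keswani and Vishnoi twice, on independent samples, and consults the noisy attribute mainly where the two solutions disagree. For a binary attribute, post-processing a single classifier can need more samples by a factor quadratic in the condition number of the noise. Non-binary attributes can be harder than binary ones by the same factor, for every learner.

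## 1 Introduction

Protected attributes are often misreported, imputed, or randomized for privacy. Celis et al. [3] model this by a known matrix $H$: a member of group $i$ is recorded in group $j$ with probability $H_{ij}$. They invert $H$ inside the fairness constraints and minimize the empirical risk over a class of VC-dimension $t$. With about $M^2t/\delta^2$ samples, where $M$ is a norm of $H^{-1}$, their solution is as accurate on the dataset as the best fair classifier and misses the fairness target by $O(\delta)$.

This guarantee puts all of the statistical error on the side of fairness. When fairness is a hard requirement, one would rather accept an excess risk $\varepsilon$ in return for a much smaller slack $\delta$. Without noise this exchange is cheap. Changing a small fraction of the decisions in each group removes the disparity, and $t/\varepsilon^2+1/\delta^2$ samples suffice [14].

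With noise, a change aimed at one group also falls on the others, and removing a disparity $d$ can cost $Md$ in accuracy. It therefore seems that the noise is paid for twice, once in estimating the disparity and once in correcting it. We ask when the second payment is necessary.

> *If decisions may read the noisy attribute, how many samples are needed for excess risk $\varepsilon$ and fairness slack $\delta\le\varepsilon$, and how does the answer depend on $H$?*

### 1.1 Our contributions

We answer this question for the statistical rate metric. Theorems 3.3 and 3.4 give matching bounds for every non-singular $p\times p$ noise matrix with diagonal entries at least $1/p$. This includes all flipping noises of [3] and randomized response at every privacy level. For $\delta\le\varepsilon/M$, the results specialize as follows.

| Setting | Number of samples |
|---|---|
| Any $H$, decisions ignore the attribute | at least $M^2t/\delta^2$ |
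| Any $H$, post-processing one classifier | at least $M^2/\delta^2+M^4t/\varepsilon^2$ |
| $p=2$, optimal learner | $\Theta\big(M^2/\delta^2+M^2t/\varepsilon^2+M^4t\ln(1/\varepsilon)/\varepsilon\big)$ |
| Randomized response with $p\ge3$, optimal learner | $\Theta\big(M^2/\delta^2+M^4t/\varepsilon^2\big)$ |

For a binary attribute, the second payment disappears from the coefficient of $t/\varepsilon^2$. For three groups it may or may not disappear, and $M$ does not determine which. The cost of fairness between two easily confused groups can be governed by the noise in a third group (Remark 3.5).

### 1.2 Techniques

The upper bound combines two observations. First, if $f_1$ and $f_2$ are trained on independent samples, then each can overfit the fairness constraints only to the extent that it disagrees with the other. Second, where they disagree, their average is a fair coin. We may bias this coin in either direction according to the noisy attribute, and the misdirected changes then cancel in expectation. So the region that allows the overfitting also allows a cheap correction.

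For the lower bounds, we hide the fair classifier among many points whose group compositions are hard to distinguish through $H$. We then add a multiple of the disparity to the risk, chosen so that reading the noisy attribute barely lowers the sum. In the construction for non-binary attributes, this multiplier is the dual solution of the correction problem in the upper bound.

### 1.3 Related work

**Noise-tolerant fair classification.** Lamy et al. [9], Awasthi et al. [1], Wang et al. [13] and Celis et al. [3] give fairness guarantees under attribute noise. We use the program of [3] as a subroutine. Their analysis concerns a fixed dataset, while we measure risk and fairness on new individuals.

**Two-step learning.** Woodworth et al. [14] introduced constrained training followed by the post-processing of Hardt et al. [6]. Mozannar et al. [11], the closest work to ours, adapted this scheme to equalized odds under randomized response. Our linear program follows theirs, with two input classifiers in place of one.

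Theorem 1 in the arXiv version of [11] states, in our notation, excess risk $O(M\sqrt{t/N})$ and slack $O(M^2/\sqrt N)$ from $N$ samples. Its proof invokes a lemma of [14] in which the correction reads the true attribute. Part 3 of our Theorem 3.4, with $M$ large and $t\ge M^4$, shows that the analogous statement for statistical rate is false.

**Minimax fair classification.** Zeng et al. [15] and Hou and Zhang [8] obtain nonparametric minimax rates when the training attributes are clean. Measuring regret by a Lagrangian, as we do in Section 5, appears in [15].

**Disagreement regions.** Bousquet and Zhivotovskiy [2] obtain fast rates by abstaining where two near-optimal classifiers disagree, and Hanneke et al. [5] use such pairs in agnostic learning. Offsetting an estimation error by a gain on the disagreement region is an idea we take from [2]. Here the gain comes from the noisy attribute, and the classifier never abstains.

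## 2 The model

An individual $(X,Z,Y)\in\mathcal X\times[p]\times\{0,1\}$ is drawn from an unknown distribution $D$. Let $\mu_i=\Pr[Z=i]$.

**Definition 2.1 (Flipping noise).** Let $H$ be a known non-singular row-stochastic $p\times p$ matrix with $H_{ii}\ge1/p$. The observed attribute $\widehat Z$ satisfies $\Pr[\widehat Z=j\mid X,Y,Z=i]=H_{ij}$.

Let $k_l$ be the $l$-th column of $H^{-1}$. As in [3], let $M=\max_l\|k_l\|_1\ge1$. Since $Hk_l=e_l$,
$$\mathbb E[k_l(\widehat Z)\mid X,Y,Z]=\mathbf I[Z=l].\tag{1}$$

A *decision rule* is a map $h:\mathcal X\times[p]\to[0,1]$, where $h(X,\widehat Z)$ is the probability of predicting $1$. It is *blind* if it ignores $\widehat Z$. Its risk, group rates and statistical rate are
$$R(h)=\mathbb E|h(X,\widehat Z)-Y|,\qquad q_i(h)=\mathbb E[h(X,\widehat Z)\mid Z=i],\qquad \Omega(h)=\frac{\min_i q_i(h)}{\max_i q_i(h)}.$$

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC-dimension at most $t$, where $t\geq 1$, and satisfy the usual measurability conditions. Given a threshold $\tau$, let $f^\star$ minimize $R$ over $\{f\in\mathcal F:\Omega(f)\ge\tau\}$. We keep the assumption of [3].

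**Assumption 1.** The minimizer $f^\star$ exists, and $\min_i\Pr[f^\star=1,Z=i]\ge\lambda$ for a known constant $\lambda>0$.

**Problem 1 (Fair classification with excess risk $\varepsilon$ and slack $\delta$).** Let $0<\delta\le\varepsilon\le1$ and $\tau\in[\delta,1]$. Given $N$ independent samples of $(X,\widehat Z,Y)$, output a rule $h$ such that
$$R(h)\le R(f^\star)+\varepsilon\quad\text{and}\quad\Omega(h)\ge\tau-\delta$$
with probability at least $0.9$, for every $D$ satisfying Assumption 1.

**Notation.** Constants in $O(\cdot)$, $\Theta(\cdot)$ and $\gtrsim$ depend only on $p$ and $\lambda$. In particular, they do not depend on $H$. A vector is a row when it stands to the left of a matrix, and $\circ$ is the entrywise product. We often use that $x\mapsto xH$ preserves the sum of entries and does not increase the $\ell_1$-norm, and that $\|Hw\|_\infty\le\|w\|_\infty$.

## 3 Framework and theoretical results

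### 3.1 Our optimization framework

Split the data into three parts of size $n=N/3$. On part $r$, let $\widehat{\mathbb E}_r$ and $\widehat R_r$ be the empirical mean and risk. For $f:\mathcal X\to\{0,1\}$, define
$$\widehat u^r_l(f)=\widehat{\mathbb E}_r[k_l(\widehat Z)f(X)],\qquad \Gamma^r_l(f)=\widehat u^r_l(f)/\widehat u^r_l(1).$$
By (1), $\Gamma^r_l(f)$ estimates $q_l(f)$.

**Definition 3.1 (The two-run learner).** For $r=1,2$, let $f_r$ solve the denoised program
$$\min_{f\in\mathcal F}\widehat R_r(f)\quad\text{s.t.}\quad \widehat u^r_l(f)\ge\tfrac\lambda2,\quad \Gamma^r_l(f)\ge(\tau-\tfrac\delta4)\,\Gamma^r_{l'}(f)\quad\forall l,l'.\tag{DFair}$$
For $o\in\{0,1\}^2$, let $I_o(x)$ indicate that $(f_1(x),f_2(x))=o$. For vectors $\psi_o\in[0,1]^p$, let
$$h_\psi(x,j)=\sum_oI_o(x)\psi_o(j),\qquad \widetilde q_l(\psi)=\sum_o\Gamma^3_l(I_o)\,(H\psi_o)_l.$$
Output $h_\psi$, where $\psi$ solves the linear program
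$$\min_\psi\widehat R_3(h_\psi)\quad\text{s.t.}\quad\widetilde q_l(\psi)\ge\tfrac\lambda8,\quad\widetilde q_l(\psi)\ge(\tau-\tfrac\delta2)\,\widetilde q_{l'}(\psi)\quad\forall l,l'.\tag{Repair}$$
If a program is infeasible, an arbitrary element of its domain is used.

Program (Repair) has $4p$ variables. The learner does not need to know $t$.

### 3.2 Main theorems: the sample complexity of Problem 1

**Definition 3.2 (Noise parameters).** Let $\gamma=\varepsilon+M\delta$. For $l\ne i$, let
$$\sigma_{li}^2=\sum_jH_{ij}k_l(j)^2,\qquad \rho_{li}=\min\big\{\varepsilon\|\omega H\|_1+\delta\|\omega\|_1:\ \omega\in\mathbb R^p,\ \omega_l=1,\ \omega_i=0\big\}.$$
Define
$$\Psi=\frac{M^2}{\delta^2}+\frac{M^2t}{\varepsilon^2}+t\max_{l\ne i}\frac{\sigma_{li}^2}{\rho_{li}^2}+\frac{M^4t\,\ln(e+1/\gamma)}{\gamma(1+\gamma)}.$$

Here $\sigma_{li}^2$ is the variance that a member of group $i$ adds to the denoised count of group $l$. We will see that $\rho_{li}$ is the largest error in the rate of group $l$ that fits within the budgets $\varepsilon$ and $\delta$, if the rate of group $i$ can be moved for free.

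We have $\sigma_{li}\le M$. Moreover, $1=\omega_l=\langle\omega H,k_l\rangle\le M\|\omega H\|_1$ for every admissible $\omega$, and $\omega=e_l$ is admissible. Hence
$$\delta+\varepsilon/M\le\rho_{li}\le\delta+\varepsilon.\tag{2}$$

**Theorem 3.3 (Performance of the two-run learner).** *There is $C=C(p,\lambda)$ such that the two-run learner solves Problem 1 whenever $N\ge C\Psi$.*

We say that a learner *post-processes one classifier* if its output is a function of $(f(X),\widehat Z)$ for some data-dependent $f\in\mathcal F$, or a mixture of such rules.

**Theorem 3.4 (Lower bounds).** *Let $\tau=1$ and $\lambda\le1/(8p)$. There is $\varepsilon_0=\varepsilon_0(p)>0$ with the following property. For every $H$, every $t\ge1$ and all $0<\delta\le\varepsilon\le\varepsilon_0$, each statement below holds for some class of VC-dimension at most $t$.*

1. *Every learner that solves Problem 1 needs $N\gtrsim\Psi$.*
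2. *If its output is blind, it needs $N\gtrsim M^2t/\delta^2$.*
3. *If it post-processes one classifier, it needs $N\gtrsim M^4t/\gamma^2$.*

**Remark 3.5 (Three noise matrices).**

*Binary attributes.* If $p=2$, the only admissible $\omega$ is $e_l$. Thus $\rho_{li}=\varepsilon+\delta$, and the third term of $\Psi$ is at most the second.

*Randomized response.* Let $H=\alpha I+(1-\alpha)\mathbf 1\mathbf 1^\top/p$ with $p\ge3$ and $0<\alpha\le1/2$. All entries of $H^{-1}$ have magnitude $\Theta(1/\alpha)$, so $\sigma_{li}=\Theta(M)$. Taking $\omega=e_l-e_r$ for a third group $r$ gives $\rho_{li}=\Theta(\gamma/M)$. The third term is therefore $\Theta(M^4t/\gamma^2)$.

*A noisy third group.* For $\eta\in[1/4,1/2)$ and $\nu\in[0,1/5]$, let
$$H=\begin{pmatrix}1-\eta&\eta&0\\ \eta&1-\eta&0\\ \nu&\nu&1-2\nu\end{pmatrix},\qquad\text{so that}\qquad k_1=\Big(\tfrac{1-\eta}{1-2\eta},\ \tfrac{-\eta}{1-2\eta},\ \tfrac{-\nu}{1-2\nu}\Big).$$
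This matrix satisfies the condition $H_{ii}>1/2$ of [3], and $M=\Theta(1/(1-2\eta))$ for every $\nu$. We have $\sigma_{13}^2=\sigma_{23}^2=\Theta(\nu M^2)$, and $\omega=\pm(1,-1,0)$ gives $\rho_{13}=\rho_{23}=\Theta(\gamma/M)$. Also $\sigma_{31}=\sigma_{32}=0$ and $\rho_{12},\rho_{21}\ge\varepsilon$. So the sample complexity is that of a binary attribute plus $\Theta(\nu M^4t/\gamma^2)$. As $\nu$ varies, it covers the whole range between the two previous cases.

### 3.3 Proof overview of Theorem 3.3

Fix a small constant $c=c(p,\lambda)>0$, and take $C$ large in terms of $c$. Here and in Section 4, the constants in $O(\cdot)$ do not depend on $c$. Let
$$\bar f=(f_1+f_2)/2,\qquad V_i=\Pr[f_1(X)\ne f_2(X)\mid Z=i],\qquad\rho_{ii}:=\varepsilon.$$

The first lemma splits the error in the rate of group $l$ into contributions $d_{li}$ from the groups $i$. Each contribution has a global bound and a bound in terms of the disagreement within group $i$.

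**Lemma 3.6 (Overfitting is controlled by disagreement).** *With probability at least $0.95$, we have $R(\bar f)\le R(f^\star)+O(c\varepsilon)$ and*
$$q_l(\bar f)=\bar q_l+\sum_id_{li}+O(c\delta),\qquad |d_{li}|\le O(c)\cdot\min\Big\{\rho_{li},\ \frac{V_i+\gamma}{M}\Big\},$$
*for some numbers $d_{li}$ and some $\bar q\in[\lambda/4,2]^p$ with $\min_l\bar q_l\ge(\tau-\delta/4)\max_l\bar q_l$.*

The second lemma shows that errors of this form can be removed at small cost.

**Lemma 3.7 (Disagreement permits a cheap repair).** *If the conclusion of Lemma 3.6 holds, then there are $\psi$ and $0\le\zeta=O(c\varepsilon)$ such that $R(h_\psi)\le R(\bar f)+O(c\varepsilon)$ and, for all $l$,*
$$q_l(h_\psi)=(1-2\zeta)\bar q_l+\zeta+O(c\delta).$$

This repair depends on unknown quantities, but only its existence matters. Program (Repair) searches a family whose dimension does not depend on $t$, so it finds a rule that is nearly as good.

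## 4 Missing proofs in Section 3.3

We use two standard results. Let $\mathcal A$ be a class of sets of VC-dimension at most $d$, where $d\geq 1$. Let $P_n$ be the empirical measure of $n$ independent draws from $P$.

**Theorem 4.1 (Uniform convergence [4, Chapters 3–4]).** $\mathbb E\sup_{A\in\mathcal A}|P_n(A)-P(A)|=O(\sqrt{d/n})$.

**Theorem 4.2 (Relative approximations [10, 7]).** *There is an absolute constant $C_0$ such that the following holds for $\xi,\gamma,\beta\in(0,1/2]$. If $n\ge\frac{C_0}{\xi^2\gamma}\big(d\ln\frac1\gamma+\ln\frac1\beta\big)$, then with probability at least $1-\beta$, every $A\in\mathcal A$ satisfies $|P_n(A)-P(A)|\le\xi\,(P(A)+\gamma)$.*

### 4.1 Proof of Lemma 3.6

For the analysis, include the hidden attribute $Z$ in each sample. Write $\Delta_r=\widehat{\mathbb E}_r-\mathbb E$ and
$$\Delta_r^{li}(f)=\Delta_r\big[\mathbf I[Z=i]\,k_l(\widehat Z)f(X)\big].$$
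We claim that, with probability at least $0.95$, the following hold for $r=1,2$ and all $l,i$.

- (E1) $|\widehat R_r(f)-R(f)|\le c\varepsilon$ for all $f\in\mathcal F$.
- (E2) $|\Delta_r[k_l(\widehat Z)f(X)]|\le c\delta$ for $f\in\{1,f^\star,f_{3-r}\}$.
- (E3) $|\Delta_r^{li}(f)|\le c\rho_{li}$ for all $f\in\mathcal F$.
- (E4) $|\Delta_r^{li}(f-f')|\le c\,(\Pr[f\ne f'\mid Z=i]+\gamma)/M$ for all $f,f'\in\mathcal F$.

Event (E1) follows from Theorem 4.1 and Markov's inequality. Event (E2) follows from Chebyshev's inequality and the first term of $\Psi$, because $f_{3-r}$ is independent of part $r$.

For (E3), fix $i$ and $j$. Let $n_{ij}$ be the number of samples with $(Z,\widehat Z)=(i,j)$. Its mean and variance are at most $nH_{ij}$. Conditioning on $n_{ij}$ and applying Theorem 4.1 to these samples gives
$$\mathbb E\sup_f\Big|\Delta_r\big[\mathbf I[Z=i,\widehat Z=j]f(X)\big]\Big|\le\frac{O(\mathbb E\sqrt{n_{ij}t})+\mathbb E|n_{ij}-\mathbb En_{ij}|}{n}=O\big(\sqrt{H_{ij}t/n}\big).$$
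Multiply by $|k_l(j)|$ and sum over $j$. By Cauchy–Schwarz,
$$\mathbb E\sup_f|\Delta_r^{li}(f)|=O\big(\sigma_{li}\sqrt{t/n}\big),\tag{3}$$
where $\sigma_{ii}\le M$ is defined by the same formula as $\sigma_{li}$. Markov's inequality now gives (E3), by the third term of $\Psi$ when $l\ne i$ and by the second when $l=i$.

For (E4), first suppose $\gamma\ge1/2$. Then $\Psi\ge M^4t/(3\gamma^2)$, so (3) and $\sigma_{li}\le M$ suffice. If $\gamma<1/2$, apply Theorem 4.2 with $\xi=c/(2M^2)$, for each $i$ and $j$, to the sets
$$\{Z=i,\ \widehat Z=j,\ f(X)=1,\ f'(X)=0\},\qquad f,f'\in\mathcal F.$$
These sets form a class of VC-dimension $O(t)$, so the last term of $\Psi$ supplies the required sample size. Each set has probability at most $\Pr[f\ne f'\mid Z=i]$. Finally, $\Delta_r^{li}(f-f')$ is a linear combination of their deviations, with coefficients of total magnitude $2\|k_l\|_1\le2M$. This proves (E4).

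Assume now that (E1)–(E4) hold. By (E2) and Assumption 1, $\widehat u_l^r(f^\star)\ge\lambda/2$ and $\Gamma^r_l(f^\star)=(1\pm O(c\delta))q_l(f^\star)$. So $f^\star$ is feasible in both runs. Then (E1) gives $R(f_r)\le R(f^\star)+2c\varepsilon$, and the same bound holds for $\bar f$ since $R$ is affine.

By (1),
$$\mu_lq_l(f_r)=\widehat u^r_l(f_r)-\Delta_r[k_l(\widehat Z)f_{3-r}(X)]-\sum_i\Delta_r^{li}(f_r-f_{3-r}).\tag{4}$$
By (E2), $\widehat u^r_l(1)=\mu_l\pm c\delta$, where $\mu_l\ge\lambda$. By feasibility and (E3), $\lambda/2\le\widehat u^r_l(f_r)\le\mu_l+O(c)$. Therefore $\Gamma^r_l(f_r)\in[\lambda/4,2]$ and $\widehat u^r_l(f_r)/\mu_l=\Gamma^r_l(f_r)+O(c\delta)$.

Divide (4) by $\mu_l$ and average over $r$. This gives the stated decomposition, with
$$\bar q_l=\frac{\Gamma^1_l(f_1)+\Gamma^2_l(f_2)}2,\qquad d_{li}=-\frac1{2\mu_l}\sum_{r=1,2}\Delta_r^{li}(f_r-f_{3-r}).$$
The two bounds on $d_{li}$ are (E3) and (E4). The ratio constraints of (DFair) are linear in $\Gamma$, so $\bar q$ inherits them. ∎

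### 4.2 Proof of Lemma 3.7

**Decomposing the error.** We first show that, for every $l$ and $i$, there are $\alpha\in\mathbb R$ and $w,z\in\mathbb R^p$ with $d_{li}e_l=\alpha e_i+Hw+z$ and
$$|\alpha|=O(c\varepsilon),\qquad\|\alpha k_i\|_\infty=O(cV_i),\qquad\|w\|_\infty=O(c\varepsilon),\qquad\|z\|_\infty=O(c\delta).\tag{5}$$
Write $d_{li}=d'+d''$ with $d'=d_{li}V_i/(V_i+\gamma)$. Then
$$|d'|\le O(c)\min\{\rho_{li},V_i/M\},\qquad|d''|=O(c\gamma/M).$$
It suffices to decompose the two parts separately. For the second part, the identity
$$d''e_l=H\Big(\frac{\varepsilon d''}\gamma k_l\Big)+\frac{M\delta d''}\gamma e_l$$
satisfies (5) with $\alpha=0$. For the first part, if $l=i$, take $\alpha=d'$ and $w=z=0$.

If $l\ne i$, consider the polyhedron $\mathbb Re_i+\varepsilon H[-1,1]^p+\delta[-1,1]^p$. Its support function at $\omega$ is $\varepsilon\|\omega H\|_1+\delta\|\omega\|_1$ when $\omega_i=0$, and is infinite otherwise. In both cases it is at least $\rho_{li}|\omega_l|$. Hence the polyhedron contains $\pm\rho_{li}e_l$. Rescaling gives
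$$d'e_l=\alpha e_i+Hw+z,\qquad\|w\|_\infty\le\varepsilon|d'|/\rho_{li},\qquad\|z\|_\infty\le\delta|d'|/\rho_{li}.$$
These are the last two bounds in (5). Coordinate $i$ of the identity reads $\alpha=-(Hw)_i-z_i$, which gives the first bound.

For the remaining bound, (2) implies $\|w\|_\infty\le M|d'|$ and $\|z\|_\infty\le|d'|$. Multiplying the identity by $H^{-1}$ gives
$$\|\alpha k_i\|_\infty=\|d'k_l-w-H^{-1}z\|_\infty\le(p+2)M|d'|=O(cV_i).$$

Summing over all pairs $(l,i)$, we obtain
$$q(\bar f)=\bar q+\sum_i\alpha_ie_i+Hw+z,$$
where $\alpha_i$, $w$ and $z$ satisfy (5).

**Repair on the disagreement region.** Define
$$h'(x,j)=\bar f(x)-\mathbf I[f_1(x)\ne f_2(x)]\sum_i\frac{\alpha_i}{V_i}k_i(j).$$
If $V_i=0$, then $\alpha_i=0$ by (5), and we read the ratio as $0$. On the disagreement region $\bar f=1/2$, and the sum is $O(c)$ by (5). So $h'$ takes values in $[0,1]$. By (1),
$$\mathbb E[h'-\bar f\mid X,Y,Z]=-\mathbf I[f_1(X)\ne f_2(X)]\,\frac{\alpha_Z}{V_Z}.$$
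Hence $q_i(h')=q_i(\bar f)-\alpha_i$ for each $i$. Since $R(h)=\mathbb EY+\mathbb E[(1-2Y)h]$ for every rule $h$, we also get
$$|R(h')-R(\bar f)|\le\sum_i\mu_i|\alpha_i|=O(c\varepsilon).$$
This is the step that avoids a factor $M$.

**Repair of the remainder.** Let $\zeta=\|w\|_\infty$ and
$$h(x,j)=(1-2\zeta)\big(h'(x,j)-w_j\big)+\zeta.$$
Then $h$ takes values in $[0,1]$, $|h-h'|\le2\zeta$, and $q(h)=(1-2\zeta)(\bar q+z)+\zeta\mathbf 1$. It depends on $x$ only through $(f_1(x),f_2(x))$, so $h=h_\psi$ for some $\psi$. ∎

### 4.3 Proof of Theorem 3.3

Condition on the first two parts of the data, and assume the conclusion of Lemma 3.6. By Chebyshev's inequality, with probability at least $0.95$, the third part estimates every $q_l(I_o)$ within $c\delta$ by $\Gamma^3_l(I_o)$, and estimates the probability of every value of $(f_1,f_2,\widehat Z,Y)$ within $c\varepsilon$.

Definition 2.1 gives $q_l(h_\psi)=\sum_oq_l(I_o)(H\psi_o)_l$. Therefore, uniformly in $\psi$,
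$$\widetilde q_l(\psi)=q_l(h_\psi)+O(c\delta),\qquad\widehat R_3(h_\psi)=R(h_\psi)+O(c\varepsilon).$$
The vector $(1-2\zeta)\bar q+\zeta\mathbf 1$ has entries at least $\lambda/5$, and the ratio of its smallest to its largest entry is at least $\tau-\delta/4$. So for small $c$, the $\psi$ of Lemma 3.7 is feasible for (Repair).

It follows that the output has risk at most $R(f^\star)+O(c\varepsilon)$. By the constraints of (Repair), its statistical rate is at least $\tau-\delta/2-O(c\delta)$. Taking $c$ small completes the proof. ∎

## 5 Proof of Theorem 3.4

We use only the additive consequence of $\Omega(h)\ge1-\delta$, namely $\max_iq_i(h)-\min_iq_i(h)\le\delta$. The *mass vector* of a point $x$ and a label $y$ is
$$P_x^y=\big(\Pr[X=x,Y=y,Z=i]\big)_{i\in[p]}.$$
Its observed counterpart is $P_x^yH$.

Fix $v\in\mathbb R^p$ with
$$\sum_iv_i=0,\qquad\|v\|_2=1,\qquad\|vH\|_1=O(1/M).$$
If $M\le2p$, any unit vector with sum zero works. Otherwise choose $l,j$ with $|k_l(j)|\ge M/p$ and normalize $e_jH^{-1}-e_1$. This vector has sum zero, its $l$-th entry has magnitude at least $M/(2p)$, and its image under $H$ has $\ell_1$-norm at most $2$.

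### 5.1 The term $M^2/\delta^2$

We define two distributions $D_\pm$ on four points. Under both, the points $x_\pm$ have label $0$ and mass vectors $2\delta(\mathbf 1\pm v)$. Under $D_\pm$, the point $x_1$ has label $1$ and mass vector $\frac1{2p}\mathbf 1-2\delta(\mathbf 1\pm v)$. The point $x_0$ has label $0$ and mass vector $\frac1{2p}\mathbf 1-2\delta(\mathbf 1\mp v)$.

Let $\mathcal F=\{f_+,f_-\}$, where $f_\pm$ is the indicator of $\{x_1,x_\pm\}$. Under $D_\pm$, the classifier $f_\pm$ has all rates $1/2$ and risk $2p\delta$, and Assumption 1 holds.

Suppose a rule $h$ meets both requirements of Problem 1 under both distributions. Its risk is $O(\varepsilon)$, so every entry of $z=H(h(x_1,\cdot)-h(x_0,\cdot))$ is at least $1/2$. Its rate vectors $q^\pm$ under $D_\pm$ then satisfy
$$\langle v,q^--q^+\rangle=4p\delta\sum_iv_i^2z_i\ge2p\delta.$$
Fairness gives $|\langle v,q^\pm\rangle|\le\sqrt p\,\delta$, which is a contradiction.

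A learner therefore distinguishes $D_+$ from $D_-$ with probability $0.9$. Since $H_{jj}\ge1/p$, the observed laws of one sample have $\chi^2$-divergence $O(\delta^2\|vH\|_1^2)=O(\delta^2/M^2)$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, $N\gtrsim M^2/\delta^2$.

Since $\ln(e+1/\gamma)\le1+1/\gamma$, the last term of $\Psi$ is at most $M^4t/\gamma^2\le M^2t/\delta^2$. Together with (2), this shows that all three bounds in Theorem 3.4 are $O(M^2t/\delta^2)$. **We may therefore assume that $t$ exceeds any fixed constant.**

### 5.2 A family of hard distributions

Let $m=1/(8p)$. The family has the following parameters:

- an integer $L\ge2$ and a probability vector $\mu$ with entries at least $1/(2p)$;
- nonnegative vectors $\pi^0,\pi^1$ whose sum $\pi$ is a probability vector;
- a vector $u$ with sum zero and $|u|\le\pi^0$ entrywise.

The domain consists of two *anchors* $x_0,x_1$ and the points $(b,\ell)\in[t]\times[L]$. For $s\in[L]^t$, the distribution $D_s$ has these mass vectors.

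| Point | Label $0$ | Label $1$ |
|---|---|---|
| $(b,s_b)$ | $\frac m{tL}(\pi^0-u)$ | $\frac m{tL}\pi^1$ |
| $(b,\ell)$ with $\ell\ne s_b$ | $\frac m{tL}\big(\pi^0+\frac u{L-1}\big)$ | $\frac m{tL}\pi^1$ |
| $x_1$ | $0$ | $\frac\mu2-\frac mL(\pi-u)$ |
| $x_0$ | $\frac\mu2-m\pi+\frac mL(\pi-u)$ | $0$ |

The group masses are $\mu$, and each anchor has mass vector at least $\mu/4$. Let $f_s$ be the indicator of $\{x_1\}\cup\{(b,s_b):b\in[t]\}$, and let $\mathcal F=\{f_s:s\in[L]^t\}$. This class has VC-dimension $t$. Under $D_s$, all rates of $f_s$ equal $1/2$. Assumption 1 holds because every member of $\mathcal F$ accepts $x_1$.

For a multiplier $\phi$ with $\langle\phi,\mu\rangle=0$, let
$$\mathcal L(h)=R(h)+\sum_i\phi_i\mu_iq_i(h).$$
A rule that meets both requirements of Problem 1 under $D_s$ satisfies
$$\mathcal L(h)-\mathcal L(f_s)\le\varepsilon+\delta\|\phi\circ\mu\|_1.\tag{6}$$

For general rules, let $G=H$. For blind rules, let $G$ be the $p\times1$ all-ones matrix, so that $h(x,\cdot)$ has one coordinate. In both cases,
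$$\mathcal L(h)=\Pr[Y=1]+\sum_x\langle\kappa(x),h(x,\cdot)\rangle,\qquad\kappa(x)=\big(P_x^0-P_x^1+\phi\circ(P_x^0+P_x^1)\big)G.$$
Define
$$\kappa^0=(\pi^0-\pi^1+\phi\circ\pi)G,\qquad\kappa^1=(u+\phi\circ u)G,\qquad g=\langle\phi,u\rangle,\qquad\chi^2=\sum_j\frac{(uH)_j^2}{(\pi^0H)_j},$$
with $0/0=0$. The entries of $\kappa^1$ sum to $g$.

**Lemma 5.1 (The fair classifier is hard to imitate).** *For every $B\ge1$ there are $t_0$, $L_0$ and $c_B>0$ with the following property. Suppose that $t\ge t_0$ and*

- *(i)* $\|(\phi\circ\mu)G\|_1+\|(\phi\circ\pi)G\|_1+\|\phi\circ u\|_1/L\le1/(8p^2)$;
- *(ii)* $\|\kappa^0\|_1\le g/20$, $\ \|\kappa^1\|_1\le Bg$, *and* $mg/L\ge4(\varepsilon+\delta\|\phi\circ\mu\|_1)$;
- *(iii) either $L=2$, or $L\ge L_0$ and $\kappa^0_j\ge4|\kappa^1_j|/\sqrt L$ for all $j$.*

*If $s$ is uniform and $N\le c_B\,tL\ln L/\chi^2$, then the output of any learner violates (6) with probability at least $0.8$.*

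*Proof.* **The anchors.** If $P$ is the mass vector of an anchor, then every entry of $PG$ is at least $1/(8p^2)$. By (i), $\|(\phi\circ P)G\|_1\le1/(8p^2)$. Hence $\kappa(x_1)\le0\le\kappa(x_0)$ entrywise, and no rule does better than $f_s$ on the anchors.

**The other points.** The vector $\kappa(b,\ell)$ equals $\frac m{tL}(\kappa^0-\kappa^1)$ if $\ell=s_b$, and $\frac m{tL}(\kappa^0+\frac{\kappa^1}{L-1})$ otherwise. Write $h_{b\ell}=h((b,\ell),\cdot)$, and let $\bar h_b$ be its average over $\ell$. Then
$$\mathcal L(h)-\mathcal L(f_s)\ge\frac m{tL}\sum_b\Big(\frac{19g}{20}+T_b-W_b\Big),\tag{7}$$
where
$$T_b=\sum_\ell\langle\kappa^0,h_{b\ell}\rangle,\qquad W_b=\frac L{L-1}\langle\kappa^1,h_{bs_b}-\bar h_b\rangle.$$

Condition on the sample and on the learner's randomness. The likelihood factors over $b$, so the $s_b$ are independent, with posteriors $Q_b$. Let $\overline W_b$ be the conditional mean of $W_b$.

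If $L=2$, let $\Pi_b=|Q_b(1)-\frac12|$. Then $T_b\ge-g/10$ and $\overline W_b\le2Bg\Pi_b$.

Otherwise, let $\Pi_b$ be the $Q_b$-mass of the list $\{\ell:Q_b(\ell)>1/\sqrt L\}$. By (iii),
$$\overline W_b\le2\sum_j|\kappa^1_j|\Big(\frac2{\sqrt L}\sum_\ell h_{b\ell}(j)+\Pi_b\Big)\le T_b+2Bg\Pi_b.$$
In both cases,
$$T_b-\overline W_b\ge-g/10-2Bg\Pi_b.\tag{8}$$

**The posteriors.** Let $J_b$ be the mutual information between $s_b$ and the sample. Conditioning on the other coordinates of $s$, which are independent of $s_b$, can only increase it. Compare $D_s$ with the distribution in which $u$ is replaced by $0$ on $\{b\}\times[L]$. The latter does not depend on $s_b$, so $\mathrm{KL}\le\chi^2$ gives
$$J_b\le N\frac m{tL}\Big(1+\frac1{L-1}\Big)\chi^2\le c_B\ln L.$$

If $L=2$, Pinsker's inequality gives $\mathbb E\Pi_b\le\sqrt{J_b/2}$. Otherwise, $\mathbb E\Pi_b$ is the probability that $s_b$ lies in a sample-dependent list of at most $\sqrt L$ elements. This probability would be at most $1/\sqrt L$ if $s_b$ were independent of the sample. As in Fano's inequality [12, Chapter 2], data processing gives $\mathbb E\Pi_b\le(J_b+\ln2)/\ln\sqrt L$. So for small $c_B$ and large $L_0$, we have $\mathbb E\Pi_b\le1/(200B)$ in both cases.

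**Conclusion.** By Markov's inequality, $\frac1t\sum_b2Bg\Pi_b\le g/10$ with probability at least $0.9$. The $W_b$ are conditionally independent and satisfy $|W_b|\le2Bg$. For $t\ge4000B^2$, Chebyshev's inequality gives $\frac1t\sum_b(W_b-\overline W_b)\le g/10$ with probability at least $0.9$.

On both events, (7) and (8) give $\mathcal L(h)-\mathcal L(f_s)\ge mg/(2L)$. By (ii), this violates (6). ∎

### 5.3 Choosing the parameters

Fix a constant $0<a\le1/(64p^2)$ such that $aM\|vH\|_1\le1/(64p^2)$, and let $B=5+\sqrt p/a$. We then choose, in this order, a small $\gamma_0$, a large $K\ge16/m$, a large $K'$, and a small $\varepsilon_0\le\gamma_0/2$. All of these depend only on $p$.

In Cases 1–4 we take
$$\mu=\pi=\mathbf 1/p,\qquad\phi=Av,\qquad u=\theta v,$$
with $A\ge a$ and $\pi^0\ge\mathbf 1/(4p)$. Then
$$g=\|\phi\circ u\|_1=A\theta,\qquad\|\kappa^1\|_1\le Bg,\qquad\|\phi\circ\mu\|_1\le A,\qquad\chi^2=O(\theta^2/M^2).$$
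Each of the first two terms in (i) equals $A\|vG\|_1/p$. They vanish for blind rules, and their sum is at most $1/(16p^2)$ if $A\le aM$.

In Cases 1, 3 and 4 we also take $L=2$ and $\theta=K\varepsilon/A$, with $A\le\varepsilon/\delta$. Then $g=K\varepsilon$ and the last inequality of (ii) holds. For small $\varepsilon_0$, we have $|u|\le\pi^0$, and the third term of (i) is at most $1/(16p^2)$.

**Case 1: the term $M^2t/\varepsilon^2$.** Let $A=a$, $\pi^0=(\mathbf 1-\phi)/(2p)$ and $\pi^1=(\mathbf 1+\phi)/(2p)$. Then $\kappa^0=0$, and Lemma 5.1 gives $N\gtrsim M^2t/\varepsilon^2$.

**Case 2: the last term of $\Psi$, when $\gamma\le\gamma_0$.** If $M\le20p/a$, this term is $O(t/\varepsilon^2)$ and Case 1 covers it. Otherwise let
$$L=\lfloor5m/\gamma\rfloor,\qquad\pi^0=\pi,\qquad\pi^1=0,\qquad A=aM,\qquad\theta=20/A\le1/p.$$
Then $g=20$ and $mg/L\ge4\gamma\ge4(\varepsilon+\delta A)$. The entries of $\kappa^0=(\mathbf 1+Av)H/p$ are at least $1/(2p^2)$ and sum to $1$. So (ii) holds. For small $\gamma_0$, the integer $L$ is large enough for (i) and (iii). Since $\chi^2=O(M^{-4})$, we get
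$$N\gtrsim M^4tL\ln L\gtrsim M^4t\ln(e+1/\gamma)/\gamma.$$

**Case 3: blind rules, and general rules when $\gamma>\gamma_0$.** Let $A=\varepsilon/\delta$ and $\pi^0=\pi^1$, so that $\kappa^0=AvG/p$. For blind rules, $\kappa^0=0$.

For general rules with $\gamma>\gamma_0$, we have $M\delta\ge\gamma_0/2$. Hence $\|\kappa^0\|_1=O(\varepsilon/\gamma_0)\le g/20$ for large $K$. The first two terms of (i) both equal $\|\kappa^0\|_1$, so (i) holds for small $\varepsilon_0$.

In either case, Lemma 5.1 gives $N\gtrsim M^2t/\delta^2$. This proves part 2. It also proves part 1 when $\gamma>\gamma_0$.

**Case 4: post-processing one classifier.** Let $A=a\min\{M,\varepsilon/\delta\}$ and $\pi^0=\pi^1$. Take $G=H$ for the moment. For any $f\in\mathcal F$,
$$\sum_{x:f(x)=1}\kappa(x)=-P^1_{x_1}H+\frac A{2p}vH+O(\varepsilon),\qquad\sum_{x:f(x)=0}\kappa(x)=P^0_{x_0}H+\frac A{2p}vH+O(\varepsilon).$$
The entries of $P^1_{x_1}H$ and $P^0_{x_0}H$ are at least $1/(8p^2)$, while $A\|vH\|_1\le1/(64p^2)$. So the first sum is entrywise negative and the second is entrywise positive. Thus every function $h$ of $(f(X),\widehat Z)$ has $\mathcal L(h)\ge\mathcal L(f)$.

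Since $\mathcal L$ is affine, the same comparison holds for mixtures. Dropping the post-processing therefore gives a blind learner that still satisfies (6) with probability $0.9$. The blind version of Lemma 5.1 applies with $\kappa^0=0$ and $\theta=O(\gamma/M)$. It gives $N\gtrsim M^4t/\gamma^2$, which is part 3.

**Case 5: the term $t\sigma_{li}^2/\rho_{li}^2$.** Fix $l\ne i$, and write $\sigma=\sigma_{li}$ and $\rho=\rho_{li}$. By Case 1, we may assume that $\sigma/\rho\ge K'M/\varepsilon$. Let $\omega$ attain the minimum defining $\rho$. The points $(b,\ell)$ will consist almost entirely of group $i$, whose noise hides the other groups.

*The hidden direction.* Let $z_j=H_{ij}k_l(j)/\sigma$ and $\widetilde u=zH^{-1}$. Then $\sum_jz_j=(Hk_l)_i/\sigma=0$ and $\sum_jz_j^2/H_{ij}=1$, so $\|z\|_1\le1$. It follows that $\widetilde u$ has sum zero, $\widetilde u_l=\sigma$, and $\|\widetilde u\|_\infty\le M$. Negate $z$ and $\widetilde u$ if necessary so that $\langle\widetilde u,\omega\rangle\ge0$.

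*The group masses.* Let $\mu_r$ be proportional to $1$ where $\widetilde u_r\omega_r>0$, and to $2$ elsewhere. Then $\mu_r\ge1/(2p)$. In the sum $S=\sum_r\widetilde u_r\omega_r/\mu_r$, the negative terms have at most half the total magnitude of the positive ones. Therefore
$$3S\ge\sum_r|\widetilde u_r\omega_r|/\mu_r\ge\sigma.\tag{9}$$

*The multiplier.* Let
$$A=a\varepsilon/\rho,\qquad\beta=A\sum_r\omega_r,\qquad\phi_r=A\omega_r/\mu_r-\beta.$$
Then $\langle\phi,\mu\rangle=0$. The definition of $\rho$ gives
$$|\beta|\le A\|\omega H\|_1\le a,\qquad\delta\|\phi\circ\mu\|_1\le2\delta A\|\omega\|_1\le\varepsilon.\tag{10}$$

*The remaining parameters.* Let $L=2$, $\theta=K\varepsilon/(AS)$ and $u=\theta\widetilde u$, so that $g=K\varepsilon$. Let
$$\pi=(1-\varepsilon)e_i+\varepsilon\mu,\qquad\pi^0=\frac{1+\beta}2\pi,\qquad\pi^1=\frac{1-\beta}2\pi.$$
By (9), $\theta\le3K\rho/(a\sigma)$. For large $K'$, this gives $\|u\|_\infty\le\theta M\le\varepsilon/(8p)$, and hence $|u|\le\pi^0$.

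*Verification.* Since $\omega_i=0$, we have $\phi\circ\pi=\varepsilon A\omega-\beta\pi$. Thus $\kappa^0=\varepsilon A\omega H$, whose norm is at most $a\varepsilon\le g/20$. By (9), $\|\phi\circ u\|_1\le3g+\|u\|_1\le4g$, so $\|\kappa^1\|_1\le5g$. Together with (10), this proves (ii).

By (10), each of the first two terms of (i) is at most $2a$. So (i) holds for small $\varepsilon_0$. Finally, $uH=\theta z$ and $(\pi^0H)_j\ge H_{ij}/8$, so $\chi^2\le8\theta^2$. Lemma 5.1 gives
$$N\gtrsim t/\theta^2\gtrsim t\sigma^2/\rho^2.$$

Section 5.1 and Cases 1, 2, 3 and 5 cover all four terms of $\Psi$. Using the class that corresponds to the largest term proves part 1. ∎

## 6 Conclusion, limitations & future work

We have characterized the exchange between accuracy and fairness slack for statistical parity under a known noise matrix. Two runs of the denoised program and one small linear program attain the optimum, while post-processing a single classifier in general does not. For non-binary attributes, the answer depends on how each group's noise affects the estimates for the other groups.

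The optimal rule is randomized and reads the noisy attribute, which some applications forbid. Part 2 of Theorem 3.4 quantifies the cost of ignoring the attribute. Our results are statistical: they assume exact solutions of (DFair), and they treat $p$ and $\lambda$ as constants. The upper bound holds for general $\tau$, but we prove it tight only for $\tau=1$.

The corresponding question for false positive rate and for the linear-fractional metrics of [3] remains open. For those metrics, the disagreement that controls the rates and the disagreement that controls the risk are measured on different populations, so Lemma 3.7 does not carry over directly.
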